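# Optimal Parallel Training Via Overlapping Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel backpropagation allows a training example to be stored on several processors. We determine, up to absolute constants, how many synchronizations this overlap can save on worst-case data at high accuracy. Keeping $r$ copies of the training set divides the optimal number of rounds by $\sqrt r$ for smooth convex error functions, and by only $\log 2r$ for smooth nonconvex ones. The upper bounds are attained by deterministic methods that average locally trained weights. The lower bounds hold for every fixed assignment that gives no processor more than half of the data, for every synchronization rule, and for randomized algorithms. As a consequence, mean-square similarity of the local error functions yields only a logarithmic saving without convexity.

## 1 INTRODUCTION

We consider the training problem

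$$\min_{x\in\Re^n} f(x):=\frac1N\sum_{j=1}^N f_j(x), \tag{1}$$

where $x$ is the vector of weights and $f_j$ is the error on example $j$. There are $k$ processors, and processor $l$ stores the examples in a set $J_l$. The processors work independently between synchronizations. Our measure of cost is the number of synchronizations.

An early method of this kind is the parallel backpropagation (BP) of (Mangasarian & Solodov, 1994), which averages the weights obtained by running BP on each $J_l$. Its authors sought faster training with a guarantee that does not depend on chance. They allowed the sets $J_l$ to overlap, suggested that overlap could help, and mentioned synchronization rules other than averaging. Their theorem is asymptotic and does not measure the benefit of either choice.

For disjoint sets, the worst case is understood. Local work cannot improve on the number of rounds of batch gradient methods, for convex problems (Arjevani & Shamir, 2015) or nonconvex ones (Patel et al., 2022). Much subsequent analysis therefore assumes similar local error functions (Jiang, Rodomanov & Stich, 2024a, 2024b; Patel et al., 2026) or interpolation (Novoselov et al., 2026). Replication has been used to tolerate slow processors (Tandon et al., 2017; Raviv et al., 2020). The closest work on round complexity is (Lee, Lin, Ma & Yang, 2017), which gives nearly matching bounds for convex problems when each processor receives extra *randomly sampled* examples. Those guarantees rely on the sampling being independent of the data.

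Here the assignment is fixed first, and the guarantee must hold for **all** data. To our knowledge, the round complexity in this setting was not previously known as a function of the replication. We determine it in Section 2 and give the proofs in Section 3. The main work lies in two new lower-bound constructions. The convex one is a chain of Boolean cubes. The nonconvex one attaches to each direction that a processor discovers an error which it cannot remove, and which doubles at every step.

## 2 ROUND COMPLEXITY OF PARALLEL TRAINING WITH OVERLAP

We begin with the model and notation. A function is *$L$-smooth* if its gradient is $L$-Lipschitz. We write $|\cdot|$ for the Euclidean norm and $\operatorname{avg}$ for an arithmetic mean.

**Layout :** Sets $J_1,\dots,J_k$ covering $\{1,\dots,N\}$. The layout has *replication at most $r$* if $\sum_l|J_l|\le rN$.

**Round :** Each processor $l$ makes at most $Q$ adaptive queries $(j,x)$, with $j\in J_l$ and $x\in\Re^n$, and receives $f_j(x)$ and $\nabla f_j(x)$. All information is then shared. After the last round the algorithm outputs a point $\hat x$. Computation and message length are unrestricted, and shared randomness is allowed.

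**Nonconvex problem :** Each $f_j$ is $L$-smooth and $f(0)-\inf f\le\Delta$. The goal is $|\nabla f(\hat x)|\le\varepsilon$.

**Convex problem :** Each $f_j$ is convex and $L$-smooth, and $f$ has a minimizer $x^*$ with $|x^*|\le B$. The goal is $f(\hat x)-f(x^*)\le\varepsilon$.

**$R_{\rm nc},R_{\rm cv}$ :** For a given layout, the least number of rounds in which the respective problem can be solved with probability at least $2/3$ on every instance, in every dimension, with some finite $Q$ independent of the dimension.

For the upper bounds, let $k$ divide $N$ and let $r$ be a positive integer. Split the examples into $k$ equal shards with mean errors $g_1,\dots,g_k$. There is an average $W$ of $r$ permutation matrices of order $k$ such that

$$\Big\|W-\tfrac1k\mathbf 1\mathbf 1^T\Big\|\le\rho:=\frac2{\sqrt r}. \tag{2}$$

This is trivial for $r\le4$. For larger $r$ it follows from the existence of bipartite Ramanujan multigraphs of every size and degree (Marcus, Spielman & Srivastava, 2018). Give shard $m$ to processor $l$ when $W_{lm}>0$. We call this the *expander layout*. It satisfies $|J_l|\le rN/k$.

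The local error function, and its correction at a point $x$, are

$$F_l=\sum_m W_{lm}g_m,\qquad F_l^x(u)=F_l(u)+\langle\nabla f(x)-\nabla F_l(x),u\rangle .$$

Both average to $f$ over $l$. Computing the corrections takes one round.

**Algorithm 2.1. *Parallel Training with Overlap, Nonconvex Errors.***
*Let $H$ be the largest positive integer with $2^HH\rho\le1/9$, or $H=1$ if there is none. Set $x^0=0$. Major iteration $i$ consists of two steps.*

*(i) Parallelization. Each processor sets $z_l^{i,0}=x^i$ and computes*

$$z_l^{i,s+1}=z_l^{i,s}-\tfrac1L\nabla F_l^{x^i}(z_l^{i,s}),\qquad s=0,\dots,H-1.$$

*(ii) Synchronization. Set $\bar z^{i,s}=\operatorname{avg}_l z_l^{i,s}$ and $x^{i+1}=\bar z^{i,H}$.*

*In one final round, output the point $\bar z^{i,s}$ at which $|\nabla f|$ is smallest.*

**Algorithm 2.2. *Parallel Training with Overlap, Convex Errors.***
*Set $\Lambda=24L/r$, $A_0=1/L$ and $x^0=v^0=0$. At major iteration $i$ put*

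$$b_i=\min\{A_i,\sqrt{A_i/\Lambda}\},\quad A_{i+1}=A_i+b_i,\quad \Lambda_i=\frac{A_{i+1}}{b_i^2},\quad w^i=\frac{A_ix^i+b_iv^i}{A_{i+1}}.$$

*(i) Parallelization. Each processor finds $u_l$ such that $p_l:=\nabla F_l^{x^i}(u_l)$ satisfies*

$$|p_l+\Lambda_i(u_l-w^i)|\le\tfrac12\Lambda_i|u_l-w^i|. \tag{3}$$

*(ii) Synchronization. Set $x^{i+1}=\operatorname{avg}_l u_l$ and $v^{i+1}=v^i-b_i\operatorname{avg}_l p_l$.*

**Remark 2.1.** Let $u_l^*$ minimize $F_l^{x^i}(u)+\frac12\Lambda_i|u-w^i|^2$. Condition (3) holds once

$$|u_l-u_l^*|\le\frac{\Lambda_i}{4(L+\Lambda_i)}|w^i-u_l^*|.$$

The subproblem has condition number at most $1+r/24$. Hence $O(\sqrt r\log 2r)$ local accelerated gradient steps from $w^i$ suffice (Nesterov, 2004).

**Remark 2.2.** Several ingredients are borrowed. Expanders were used to place data in (Raviv et al., 2020), and the linear correction is that of (Shamir, Srebro & Zhang, 2014). The outer scheme of Algorithm 2.2 follows (Monteiro & Svaiter, 2013; Jiang, Rodomanov & Stich, 2024b). Correcting at $x^i$ rather than $w^i$, and the initial doubling of $A_i$, follow randomized variance reduction (Allen-Zhu, 2017; Lan, Li & Zhou, 2019).

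Our main theorem shows that these algorithms and this layout are optimal.

**Theorem 2.1.** *There are absolute constants $c,C>0$ with the following properties.*

*(a) For every layout with replication at most $r$ and $|J_l|\le N/2$ for all $l$,*

$$R_{\rm nc}+1\ge\frac{c\,L\Delta}{\varepsilon^2\log 2r},\qquad R_{\rm cv}+1\ge c\sqrt{\frac{LB^2}{r\varepsilon}} .$$

*(b) On the expander layout, the deterministic Algorithms 2.1 and 2.2 give*

$$R_{\rm nc}\le C\Big(1+\frac{L\Delta}{\varepsilon^2\log 2r}\Big),\qquad R_{\rm cv}\le C\Big(\log 2r+\sqrt{\frac{LB^2}{r\varepsilon}}\Big).$$

The expander layout satisfies the hypothesis of (a) whenever $r\le k/2$. Table 1 summarizes the result.

| Error functions | No overlap | $r$ copies | Saving |
|---|---|---|---|
| Convex | $\sqrt{LB^2/\varepsilon}$ | $\sqrt{LB^2/(r\varepsilon)}$ | $\sqrt r$ |
| Nonconvex | $L\Delta/\varepsilon^2$ | $L\Delta/(\varepsilon^2\log 2r)$ | $\log 2r$ |

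**Table 1. Optimal Order of the Number of Rounds for Small $\varepsilon$**

The theorem also applies when data cannot be moved. Suppose that processor $l$ has one $L$-smooth function $F_l$, that $f=\operatorname{avg}_lF_l$, and that

$$\operatorname{avg}_l|\nabla(F_l-f)(u)-\nabla(F_l-f)(x)|^2\le\delta^2|u-x|^2\quad\text{for all }u,x. \tag{4}$$

For convex $F_l$, this mean-square similarity allows $L$ to be replaced by $\delta$ in the round complexity (Jiang, Rodomanov & Stich, 2024b). For nonconvex $F_l$, the same replacement is known when the bound holds for each $l$ separately (Patel et al., 2022; Jiang, Rodomanov & Stich, 2024a). The mean-square condition is not enough.

**Corollary 2.2.** *Let $0<\delta\le L$ and $k\ge10L^2/\delta^2$. Under (4), the optimal number of rounds for the nonconvex problem is, up to an additive constant,*

$$\Theta\Big(\frac{L\Delta}{\varepsilon^2\log(2L/\delta)}\Big).$$

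**Remark 2.3.** The expander layout satisfies (4) with $\delta=2L/\sqrt r$. The known convex similarity bound would thus give a saving of $r^{1/4}$. The optimal saving $\sqrt r$ uses the convexity of each shard.

**Remark 2.4.** It matters that the layout is fixed before the data. Let $N=k$, and let processor $l$ store example $l$ and $r-1$ independent uniform samples, where $r\ge2$. After each full gradient, a fresh processor can take $\lfloor\sqrt{r-1}\rfloor$ steps of the recursive estimator of (Fang et al., 2018), with batches of that size. For sufficiently large $k$, the standard analysis gives a nonconvex saving of order $\sqrt r$. By Theorem 2.1, a fixed layout needs exponentially many copies, in $\sqrt r$, to match this.

**Remark 2.5.** The savings concern rounds, and they cost $r$-fold storage and more local computation. The lower bounds concern general smooth errors in high dimension. They do not exclude larger savings for a particular network architecture.

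## 3 MATHEMATICAL APPENDIX: UPPER AND LOWER BOUNDS

### 3.1 The upper bounds

Applying (2) to the vectors $\nabla g_m(u)-\nabla g_m(x)$ gives

$$\operatorname{avg}_l|\nabla F_l^x(u)-\nabla f(u)|^2\le\rho^2\operatorname{avg}_m|\nabla g_m(u)-\nabla g_m(x)|^2\le\rho^2L^2|u-x|^2. \tag{5}$$

In (5), the point $u$ must be the same for all processors.

**Proof of Theorem 2.1(b), nonconvex case.** Fix a major iteration and omit its index. Let $y^0=x$ and $y^{s+1}=y^s-\nabla f(y^s)/L$, and put $E=\sum_{s<H}|\nabla f(y^s)|^2$. Smoothness and the Cauchy–Schwarz inequality give

$$f(y^H)\le f(x)-\frac E{2L},\qquad |\nabla f(y^H)|\le2\sqrt E,\qquad |y^s-x|\le\frac{\sqrt{HE}}L\quad(s\le H).$$

Let $d_s^2=\operatorname{avg}_l|z_l^s-y^s|^2$. Then $d_0=0$, and (5) at $y^s$ gives

$$d_{s+1}\le2d_s+\rho|y^s-x|.$$

By the choice of $H$,

$$|\bar z^s-y^s|\le d_s\le\frac{\sqrt{E/H}}{9L}\qquad(s\le H).$$

This also holds in the default case $H=1$, since $d_1=0$. Therefore

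$$f(\bar z^H)\le f(x)-\Big(\frac12-\frac29-\frac1{162}\Big)\frac EL\le f(x)-\frac E{4L},\qquad \min_{s<H}|\nabla f(\bar z^s)|\le\frac{10}9\sqrt{\frac EH}.$$

Among $I$ major iterations, one has $E\le4L\Delta/I$. Thus $|\nabla f(\hat x)|^2\le5L\Delta/(IH)$ after $2I+1$ rounds. Finally, $H$ is of order $\log 2r$. ∎

**Proof of Theorem 2.1(b), convex case.** Write $x,v,w,x^+$ for $x^i,v^i,w^i,x^{i+1}$. We have $\theta:=b_i/A_{i+1}\le1/2$ and $\Lambda_i\ge\Lambda=6\rho^2L$. Define

$$D_l(u,u')=F_l(u)-F_l(u')-\langle\nabla F_l(u'),u-u'\rangle,$$

$$D=\operatorname{avg}_l[D_l(x,u_l)+D_l(u_l,x^+)],\qquad \sigma^2=\operatorname{avg}_l|u_l-x^+|^2.$$

Since each $g_m$ is convex and $L$-smooth,

$$2L\,D_l(u,u')\ge\sum_mW_{lm}|\nabla g_m(u)-\nabla g_m(u')|^2.$$

The columns of $W$ sum to one. Inserting $u_l$ between $x$ and $x^+$ therefore gives

$$\operatorname{avg}_m|\nabla g_m(x^+)-\nabla g_m(x)|^2\le4LD.$$

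Expand $F_l^x(u_l)$ about $x^+$. Using $\operatorname{avg}_l(u_l-x^+)=0$ and (5) at $x^+$, we obtain

$$\begin{aligned}\operatorname{avg}_lF_l^x(u_l)&\ge f(x^+)+\operatorname{avg}_lD_l(u_l,x^+)-2\sigma\sqrt{\Lambda D/6}\\&\ge f(x^+)+\operatorname{avg}_lD_l(u_l,x^+)-\tfrac12D-\tfrac13\Lambda\sigma^2.\end{aligned} \tag{6}$$

Convexity and $w=\theta v+(1-\theta)x$ give

$$\theta F_l^x(x^*)+(1-\theta)F_l^x(x)\ge F_l^x(u_l)+\theta\langle p_l,x^*-v\rangle+\langle p_l,w-u_l\rangle+\tfrac12D_l(x,u_l). \tag{7}$$

Squaring (3) gives

$$\langle p_l,w-u_l\rangle\ge\frac{|p_l|^2}{2\Lambda_i}+\frac38\Lambda_i|u_l-w|^2.$$

Average (7), substitute (6), and use $\operatorname{avg}_l|u_l-w|^2\ge\sigma^2$. Both negative terms in (6) are absorbed. With $\bar p=\operatorname{avg}_lp_l$, this leaves

$$\theta f(x^*)+(1-\theta)f(x)\ge f(x^+)+\theta\langle\bar p,x^*-v\rangle+\frac{|\bar p|^2}{2\Lambda_i}.$$

Multiplying by $A_{i+1}$ shows that

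$$A_i(f(x^i)-f(x^*))+\tfrac12|v^i-x^*|^2$$

is nonincreasing. Its initial value is at most $B^2$.

The number $A_i$ doubles until $\Lambda A_i\ge1$, which takes at most $i_0=\lceil\log_2r\rceil$ iterations. Afterwards $\sqrt{\Lambda A_i}$ increases by at least $1/3$ per iteration. Hence

$$f(x^{i_0+i})-f(x^*)\le\frac{216LB^2}{ri^2}.$$

Each major iteration uses two rounds. ∎

### 3.2 Two reductions for the lower bounds

Fix a layout as in Theorem 2.1(a). The *load* of a group of processors is the sum of their $|J_l|$. Start with singleton groups, and merge two groups whenever their combined load is at most $N/2$. At the end there are $t\ge2$ groups, and any two have combined load above $N/2$. Their mean load exceeds $N/4$, so $t\le4r$.

Let $S_j\subseteq\{1,\dots,t\}$ be the set of groups that store example $j$. For every group $a$,

$$\#\{j:a\notin S_j\}\ge N/2. \tag{8}$$

The second reduction adapts the random rotations of (Woodworth & Srebro, 2016; Carmon et al., 2020). Fix a smooth function $\chi$ on $[0,\infty)$ with $0\le\chi'\le1$, equal to the identity on $[0,1]$ and constant on $[2,\infty)$. Put

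$$\chi_M(x)=M\chi(|x|/M)\,x/|x|,\qquad\chi_M(0)=0.$$

This map is the identity on the ball of radius $M$, and $|\chi_M(x)|\le\min\{|x|,2M\}$. Its first derivative has norm at most $1$ and its second is $O(1/M)$, uniformly in the dimension.

**Lemma 3.1. Hidden Subspaces.**
*Let $G_j:\Re^d\to\Re$ be continuously differentiable. Let $V_{l,i}$, for $l\le k$ and $i\le R$, be subspaces of a subspace $V_*\subseteq\Re^d$, with $V_{l,i}\subseteq V_{l',i+1}$ for all $l,l'$. Denote their orthogonal projectors by $\Pi_{l,i}$. Suppose that, for some $\tau>0$,*

$$G_j(y)=G_j(\Pi_{l,i}y)\quad\text{whenever }j\in J_l\text{ and }\operatorname{dist}(y,V_{l,i})<\tau. \tag{9}$$

*For a linear isometry $U:\Re^d\to\Re^n$, let*

$$f_j(x)=\Gamma\big(x,G_j(U^T\chi_M(x))\big),$$

*where $\Gamma$ is continuously differentiable and independent of $U$. If $n\ge d+16(kQR+1)dM^2/\tau^2$, then for every $R$-round algorithm there is a $U$ for which*

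$$\operatorname{dist}(U^T\chi_M(\hat x),V_*)<\tau$$

*with probability at least $3/4$.*

**Proof.** Draw $U$ uniformly. Consider an ideal run in which processor $l$, in round $i$, is answered using $G_j\circ\Pi_{l,i}$ in place of $G_j$. By the nesting assumption, its queries in that round are determined by the random seed and the restriction of $U$ to $V_{l,i}$.

Conditionally on these, $U$ maps $V_{l,i}^\perp$ uniformly into $(UV_{l,i})^\perp$. Every such query $x$ therefore satisfies

$$\mathbb E\operatorname{dist}(U^T\chi_M(x),V_{l,i})^2\le\frac{4M^2d}{n-d}.$$

The same estimate holds for the ideal output and $V_*$. By Markov's inequality and a union bound, all these distances are below $\tau$ with probability at least $3/4$.

On that event, (9) says that the true and ideal functions agree near every query. By induction, the two runs coincide. Averaging over $U$ gives the required fixed isometry. ∎

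### 3.3 The convex lower bound

Let $\mu_p$ be the law of $t$ independent bits of mean $p$. On $\{0,1\}^t$ define the probability measure

$$\nu=\frac2\pi\int_0^{\pi/2}\mu_{\sin^2\phi}\,d\phi .$$

Let $\|\cdot\|_\nu$ be its $L^2$ norm. Let $P_S$ be conditional expectation under $\nu$ given the bits indexed by $S$, which is an orthogonal projector.

**Lemma 3.2. An Inequality on the Cube.**
*For every $g:\{0,1\}^t\to\Re$,*

$$(g(\mathbf 1)-g(\mathbf 0))^2\le20t\operatorname{avg}_j\|g-P_{S_j}g\|_\nu^2 .$$

**Proof.** Let $p=\sin^2\phi\in(0,1)$. The functions $\xi_a=(z_a-p)/\sqrt{p(1-p)}$ are orthonormal under $\mu_p$. Put $c_a=\mathbb E_{\mu_p}[g\xi_a]$ and $m(\phi)=\mathbb E_{\mu_p}g$. Differentiating the product measure gives $m'(\phi)=2\sum_ac_a$.

If $a\notin S_j$, then $\xi_a$ is orthogonal under $\mu_p$ to every function of the bits in $S_j$, including $P_{S_j}g$. Bessel's inequality and (8) imply

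$$\operatorname{avg}_j\mathbb E_{\mu_p}(g-P_{S_j}g)^2\ge\operatorname{avg}_j\sum_{a\notin S_j}c_a^2\ge\frac12\sum_ac_a^2\ge\frac{m'(\phi)^2}{8t}.$$

Integrate in $\phi$, and use $(g(\mathbf 1)-g(\mathbf 0))^2\le\frac\pi2\int_0^{\pi/2}(m')^2$ and $2\pi^2<20$. ∎

**Proof of Theorem 2.1(a), convex case.**

*Construction.* Take $T=R+1$ copies of the cube. Identify vertex $\mathbf 1$ of each copy with vertex $\mathbf 0$ of the next. Call vertex $\mathbf 0$ of the first copy the *source* and vertex $\mathbf 1$ of the last copy the *sink*.

Let $Y$ be the space of real functions on this chain that vanish at the source. Give it the Euclidean norm $|y|^2=\sum_i\|y_i\|_\nu^2$, where $y_i$ is the restriction to copy $i$. Let $o$ equal $T^{-1/2}$ at the source and zero elsewhere. Set

$$E_j(y)=\frac12\sum_{i=1}^T\|(I-P_{S_j})(y+o)_i\|_\nu^2 .$$

Each $E_j$ is convex and $1$-smooth. It vanishes at the point $y^*$ that equals $T^{-1/2}$ away from the source, and $|y^*|\le1$.

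With $\gamma^2=1/(320tT^3)$, define

$$G_j(y)=\min\{E_j(y-w):w\in Y,\ |w|_\infty\le\gamma\},$$

where $|w|_\infty$ is the largest absolute value of $w$. Infimal convolution with the indicator of a compact convex set preserves convexity and $1$-smoothness. Also $0\le G_j\le E_j$.

*Hidden subspaces.* Let processor $l$ belong to group $a$. Define $V_{l,i}$ to consist of the functions supported on copies $1,\dots,i-1$ and the face $\{z_a=0\}$ of copy $i$. Let $V_*$ consist of the functions vanishing at the sink. These spaces are nested as required.

The projector $\Pi=\Pi_{l,i}$ multiplies each copy by $1$, by $0$, or by $1-z_a$. If $j\in J_l$, then $a\in S_j$, so this multiplication commutes with $P_{S_j}$. It also fixes $o$. Hence $E_j(\Pi y)\le E_j(y)$.

Suppose $|y-\Pi y|_\infty\le\gamma$. Replacing a feasible $w$ by $\Pi w+y-\Pi y$ preserves feasibility and changes $y-w$ into $\Pi(y-w)$. Thus

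$$G_j(y)=\min_{|w|_\infty\le\gamma}E_j(\Pi y-\Pi w)=G_j(\Pi y).$$

Choose $\tau$ so that $|y|<\tau$ implies $|y|_\infty\le\gamma$. Then (9) holds.

*Error near $V_*$.* If $\operatorname{dist}(y,V_*)<\tau$, the values of $y+o$ at the source and sink differ by at least $T^{-1/2}/2$. Lemma 3.2 and the Cauchy–Schwarz inequality give

$$\operatorname{avg}_jE_j(y)\ge\frac1{160tT^2}.$$

Since $\sqrt{2E_j}$ is $1$-Lipschitz and feasible $w$ have $|w|\le\gamma\sqrt T$, we have $E_j\le2G_j+\gamma^2T$. Consequently

$$\operatorname{avg}_jG_j(y)\ge\frac1{640tT^2}. \tag{10}$$

*Unbounded queries.* Take a smooth convex function $h$ with $h(s)=|s|$ for $|s|\ge1$. The function $\operatorname{smax}(u,v)=\frac12(u+v+h(u-v))$ is convex and nondecreasing in both arguments. It is at least $\max\{u,v\}$, with equality when $|u-v|\ge1$. Define the convex functions

$$f_j(x)=\operatorname{smax}\big(G_j(U^Tx),\,2|x|^2-3\big).$$

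They are nonnegative and vanish at $Uy^*$. Since $G_j(y)\le|y|^2+1$, they equal $2|x|^2-3$ when $|x|^2\ge5$. On $|x|\le3$, both arguments of $\operatorname{smax}$ have bounded, Lipschitz gradients. So each $f_j$ is $C_1$-smooth for an absolute constant $C_1$.

Replacing $U^Tx$ by $U^T\chi_3(x)$ does not change $f_j$, so Lemma 3.1 applies. If $|\hat x|\ge3$, then $f(\hat x)\ge15$. Otherwise (10) applies on the event in the lemma. Rescaling to $(LB^2/C_1)f_j(x/B)$ gives an admissible instance on which the error is at least

$$\frac{LB^2}{2560\,C_1\,r(R+1)^2}$$

with probability at least $3/4$. ∎

### 3.4 The nonconvex lower bound

We start from a variant of the link function of (Carmon et al., 2020). Let $\Psi$ be smooth and nondecreasing, zero on $(-\infty,1/2]$ and one on $[1,\infty)$. Put

$$\Phi(v)=2+\arctan v,\qquad\varphi(u,v)=\Psi(-u)\Phi(-v)-\Psi(u)\Phi(v).$$

The function $\varphi$ and its first two derivatives are bounded, and $\varphi=0$ for $|u|\le1/2$. Moreover,

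$$\partial_u\varphi\le0\ \text{ everywhere},\qquad\partial_v\varphi\le-\tfrac12\ \text{ if }|u|\ge1\text{ and }|v|\le1. \tag{11}$$

We give each group $a$ auxiliary variables $e_a$. The next lemma ties them to the main variables, in a proportion that doubles across the link.

**Lemma 3.3. A Doubling Link.**
*Let $\kappa=1/20$, $0<\theta\le1$ and $\Theta=\operatorname{diag}(\theta,2\theta)$. There is a smooth function $\varphi_\theta(\beta,e)$ of $\beta\in\Re^2$ and $e=(e_1,\dots,e_t)\in(\Re^2)^t$ such that:*

*(i) its value, gradient and Hessian are bounded in norm by a constant independent of $t$ and $\theta$;*

*(ii) $\varphi_\theta(\beta,0)=\varphi(\beta)$, and $\varphi_\theta(\beta,e)=0$ for $|\beta|<7\kappa$;*

*(iii) on the open set $O_a=\{|\Theta^{-1}e_a-\beta|<\kappa\}$, its derivative vanishes in every direction that changes only $(\beta,e_a)$, by $(\Theta w,-w)$ with $w\in\Re^2$;*

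*(iv) if $\theta=1$, it vanishes on every $O_a$.*

**Proof.** Take a smooth partition of unity consisting of the translates of one function by $\kappa\mathbb Z^2$, supported in open balls of radius $\kappa$. Use it to write $\varphi=\sum_c\psi_c$, with $\psi_c$ supported in the ball about $c$. Discard the zero terms. The remaining centers satisfy $|c|\ge9\kappa$.

Let $\zeta:\Re^2\to[0,1]$ be the square of a smooth function, equal to one for $|v|\le3\kappa$ and zero for $|v|\ge4\kappa$. Then $|\nabla\zeta|^2=O(\zeta)$. Let $\omega$ be smooth, with $\omega(0)=1$ and $\omega=0$ on $[1/16,\infty)$. Define

$$v_{a,c}=\Theta^{-1}e_a-c,\qquad\sigma_c=\theta^2\sum_a\zeta(v_{a,c}),\qquad\tilde\beta_c=\beta+\Theta^2\sum_a\zeta(v_{a,c})v_{a,c},$$

$$\varphi_\theta=\sum_c\omega(\sigma_c)\,\psi_c(\tilde\beta_c).$$

We have $|\tilde\beta_c-\beta|\le16\kappa\sigma_c$. The support of term $c$ is therefore contained in the set

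$$\sigma_c\le1/16,\qquad|\beta-c|\le2\kappa. \tag{12}$$

At most $25$ of these supports contain any one point. At $e=0$, all $\zeta(v_{a,c})$ vanish. Together with (12), this proves (ii).

For (i), note that $\sigma_c$ and each component of $\tilde\beta_c-\beta$ have the form $\theta^2\sum_ah(v_{a,c})$. Here $h$ is one of three fixed, compactly supported smooth functions, each with $|\nabla h|^2=O(\zeta)$. The Hessian of such a sum is block diagonal, with bounded blocks $\theta^2\Theta^{-1}\nabla^2h\,\Theta^{-1}$. Its squared gradient norm is at most

$$\theta^2\sum_a|\nabla h(v_{a,c})|^2=O(\sigma_c),$$

which is bounded on (12). The chain rule gives (i).

At a point of $O_a$ satisfying (12), we have $|v_{a,c}|<3\kappa$, so $\zeta(v_{a,c})=1$ nearby. Locally, $\sigma_c$ is then independent of $(\beta,e_a)$, and $\tilde\beta_c$ depends on these variables only through $\beta+\Theta e_a$. This proves (iii).

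If $\theta=1$, such a point would have $\sigma_c\ge1$, contradicting (12). This proves (iv). ∎

**Proof of Theorem 2.1(a), nonconvex case.**

*Construction.* Let $q$ be the least integer with $4^{q-2}\ge t$. Then $q\ge3$ and $q=O(\log2r)$. Take $T=q(R+1)$ levels, divided into consecutive blocks of length $q$. Level $s$ has a variable $\beta_s$ and a vector $e^s=(e_{1,s},\dots,e_{t,s})$. Write $y=(\beta,e)$ for all the variables, and fix $\beta_0=1$.

If $s$ occupies position $u\in\{1,\dots,q\}$ in its block, put $\theta_s=2^{u-q+1}$. Thus $\theta_s\le t^{-1/2}$ in the first position and $\theta_s=1$ in position $q-1$. Define

$$\ell_s=\begin{cases}\varphi\big(\beta_{s-1},\ \beta_s+\theta_s\sum_ae_{a,s}\big),&u=1,\\[2pt]\varphi_{\theta_{s-1}}\big((\beta_{s-1},\beta_s),\ (e_{a,s-1},e_{a,s})_{a\le t}\big),&u>1.\end{cases}$$

An absolute constant $C_0\ge1$ bounds the value, gradient and Hessian of every link $\ell_s$. Each level occurs in at most two links. Hence $F=\sum_s\ell_s$ is $2C_0$-smooth, with $|F|\le C_0T$ and $|\nabla F|\le2C_0\sqrt T$.

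Put $K=48C_0(C_0+1)$, $\gamma=1/(K\sqrt t)$ and $w_a=N/\#\{j:a\notin S_j\}$. By (8), $w_a\le2$. Define

$$G_j(y)=F(y)+\frac K2\sum_{a\notin S_j}w_a\sum_s(|e_{a,s}|-\gamma)_+^2 .$$

These functions are $(2C_0+2K)$-smooth, and their average is

$$G(y)=F(y)+\frac K2\sum_{a,s}(|e_{a,s}|-\gamma)_+^2 .$$

Thus $G$ penalizes the auxiliary variables of every group, but no group sees the penalty on its own.

*Hidden subspaces.* Let processor $l$ belong to group $a$. Define $V_{l,i}$ by two conditions: $e_{a,s}=\theta_s\beta_s$ throughout block $i$, and all variables vanish from the last level of block $i$ onward. Let $V_*=\{\beta_T=0\}$. These spaces are nested as required.

The complement $V_{l,i}^\perp$ is spanned by the vanishing coordinates and by the directions $(\theta_s,-1)$ in the variables $(\beta_s,e_{a,s})$, for the first $q-1$ levels of block $i$. Let $j\in J_l$, and take $\tau<1$ sufficiently small. Within distance $\tau$ of $V_{l,i}$, every term of $G_j$ has zero derivative along $V_{l,i}^\perp$:

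- Links in earlier blocks do not involve these directions.
- The first link of block $i$ depends on $(\beta_s,e_{a,s})$ only through $\beta_s+\theta_se_{a,s}$.
- Links $2,\dots,q-1$ of block $i$ are covered by Lemma 3.3(iii).
- The last link of block $i$ vanishes by Lemma 3.3(iv).
- Later links vanish because their $\beta$ arguments are small.
- The penalty omits group $a$, since $a\in S_j$, and is zero on coordinates smaller than $\gamma$ in absolute value.

Integrating along the segment from $\Pi_{l,i}y$ to $y$ proves (9).

*Absence of stationary points.* We claim that

$$|\nabla G(y)+\lambda y|>\tfrac18\quad\text{whenever }|\beta_T|<1\text{ and }0\le\lambda\le\tfrac18. \tag{13}$$

Suppose not. The gradient of the penalty with respect to $e^s$ differs from $Ke^s$ by at most $K\gamma\sqrt t=1$. The gradient of $F$ with respect to $e^s$ has norm at most $2C_0$. Therefore

$$|e^s|\le(2C_0+2)/K\quad\text{for every }s.$$

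Let $s$ be the first level with $|\beta_s|<1$. By (11) and Lemma 3.3(ii), $\partial_{\beta_s}F(\beta,0)\le-1/2$. At most two links contribute to this derivative, so

$$\partial_{\beta_s}F(\beta,e)\le-\tfrac12+3C_0\max_{s'}|e^{s'}|\le-\tfrac38.$$

Adding $\lambda\beta_s$ leaves a number at most $-1/4$. This contradiction proves (13).

*Unbounded queries.* Put $M=16(2C_0+1)\sqrt T$ and

$$f_j(x)=G_j(U^T\chi_M(x))+(4K+2)(|x|-M/2)_+^2 .$$

On $|y|\le2M$ we have $|\nabla G_j|\le(4K+1)M$. The derivative bounds on $\chi_M$ then show that $f_j$ is $C_2$-smooth for an absolute constant $C_2$. Also $f(0)-\inf f\le2C_0T$.

Suppose $|\nabla f(x)|\le1/8$. For $|x|\ge M$, the last term of $f_j$ forces $|\nabla f(x)|\ge M$. Hence $|x|<M$ and, with $y=U^Tx$,

$$\nabla f(x)=U\nabla G(y)+\lambda x$$

for some $\lambda\ge0$ that vanishes unless $|x|>M/2$. Take the inner product with $x$. The penalty in $G$ contributes a nonnegative amount, so

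$$\lambda|x|\le2C_0\sqrt T+\tfrac18.$$

It follows that $\lambda\le1/8$. Applying $U^T$ and (13) gives $|\beta_T|\ge1$.

By Lemma 3.1, for some $U$ the algorithm's output therefore has $|\nabla f(\hat x)|>1/8$ with probability at least $3/4$.

Finally, rescale to $(L\eta^2/C_2)f_j(x/\eta)$, where $\eta=8C_2\varepsilon/L$. The new functions are $L$-smooth, and the gradient threshold becomes $\varepsilon$. The initial gap is at most

$$128\,C_0C_2\,q(R+1)\,\varepsilon^2/L.$$

The algorithm fails whenever this quantity is at most $\Delta$. Since $q=O(\log2r)$, the lower bound follows. ∎

**Proof of Corollary 2.2.** The analysis of Algorithm 2.1 uses only smoothness and the outer inequality in (5), which is (4) with $\rho=\delta/L$. This gives the upper bound.

For the lower bound, take $N=k$ and $r=\lceil4L^2/\delta^2\rceil\le k/2$. On the expander layout, the functions $F_l$ satisfy (4). Processor $l$ can simulate a query to $F_l$ with at most $r$ queries to its examples. Theorem 2.1(a) now applies. ∎

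### References

Z. Allen-Zhu. (2017) Katyusha: the first direct acceleration of stochastic gradient methods. In *ACM Symposium on Theory of Computing*.

Y. Arjevani and O. Shamir. (2015) Communication complexity of distributed convex learning and optimization. In *Advances in Neural Information Processing Systems 28*.

Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. (2020) Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120.

C. Fang, C. J. Li, Z. Lin, and T. Zhang. (2018) SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. In *Advances in Neural Information Processing Systems 31*.

X. Jiang, A. Rodomanov, and S. U. Stich. (2024a) Federated optimization with doubly regularized drift correction. In *International Conference on Machine Learning*.

X. Jiang, A. Rodomanov, and S. U. Stich. (2024b) Stabilized proximal-point methods for federated optimization. In *Advances in Neural Information Processing Systems 37*.

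G. Lan, Z. Li, and Y. Zhou. (2019) A unified variance-reduced accelerated gradient method for convex optimization. In *Advances in Neural Information Processing Systems 32*.

J. D. Lee, Q. Lin, T. Ma, and T. Yang. (2017) Distributed stochastic variance reduced gradient methods by sampling extra data with replacement. *Journal of Machine Learning Research*, 18.

O. L. Mangasarian and M. V. Solodov. (1994) Backpropagation convergence via deterministic nonmonotone perturbed minimization. In *Advances in Neural Information Processing Systems 6*.

A. W. Marcus, D. A. Spielman, and N. Srivastava. (2018) Interlacing families IV: bipartite Ramanujan graphs of all sizes. *SIAM Journal on Computing*, 47.

R. D. C. Monteiro and B. F. Svaiter. (2013) An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization*, 23.

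Yu. Nesterov. (2004) *Introductory Lectures on Convex Optimization*. Kluwer, Boston.

K. Novoselov, Y. Dorn, D. Dvinskikh, and A. Gasnikov. (2026) The minimax complexity of federated optimization under interpolation: the role of oracle models. arXiv:2610.38354.

K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro. (2022) Towards optimal communication complexity in distributed non-convex optimization. In *Advances in Neural Information Processing Systems 35*.

K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov, and L. Wang. (2026) What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity. arXiv:2607.14731.

N. Raviv, I. Tamo, R. Tandon, and A. G. Dimakis. (2020) Gradient coding from cyclic MDS codes and expander graphs. *IEEE Transactions on Information Theory*, 66.

O. Shamir, N. Srebro, and T. Zhang. (2014) Communication-efficient distributed optimization using an approximate Newton-type method. In *International Conference on Machine Learning*.

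R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis. (2017) Gradient coding: avoiding stragglers in distributed learning. In *International Conference on Machine Learning*.

B. Woodworth and N. Srebro. (2016) Tight complexity bounds for optimizing composite objectives. In *Advances in Neural Information Processing Systems 29*.
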